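# Which Guides Are Free? Bias Reduction without Added Variance in Censored Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A guide is meant to lower the bias of a kernel regression estimator while leaving its variance unchanged. We determine the classes of guides for which this can be done. The setting is local linear regression on synthetic data, with $d$ covariates and a bandwidth of order $n^{-1/(2\beta+d)}$. We assume a bounded response, a design density and at-risk probability bounded below, and an unknown censoring hazard with Hölder smoothness greater than $\beta$ in the covariates. If a bounded class has $L^2$ metric entropy $o(u^{-d/\beta})$, one estimator has, to first order, the integrated variance of the unguided estimator and no more integrated bias than the best guide gives. This holds however badly the class is misspecified. If the entropy condition fails and the guides stay inside the range of the response, every estimator with that bias has a worst-case variance of larger order along a subsequence. For $\beta=2$ and guides with bounded second derivatives, we also give a necessary and sufficient condition at a fixed interior point, with the bias bound matched up to a constant factor. It is not an entropy condition.

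*Key words:* aggregation, bias-variance trade-off, local linear regression, metric entropy, misspecification, right censoring, subsampling

## 1 Introduction

Guided regression starts from a rough description $g$ of the regression function $m$ and smooths the residuals. With local linear weights $W_i(x)$ and responses $\hat Y_i^*$, the estimator is

$$\hat m_g(x)=g(x)+\sum_{i=1}^nW_i(x)\{\hat Y_i^*-g(X_i)\}.\tag{1}$$

If $g$ is not random, the variance given the design does not depend on $g$, and the bias is that of smoothing $m-g$. The appeal of the method is that this may remain true when $g$ is estimated.

Results of this kind were obtained by Hjort & Glad (1995) for densities, and by Glad (1998), Martins-Filho *et al.* (2008) and Fan *et al.* (2009) for regression. Talamakrouni *et al.* (2015), our starting point, treated right-censored responses. In these papers the guide has finitely many parameters, and their estimator converges to a single least false value. Without such a value the conclusion can fail, even for two candidate guides (Section 4). The least false guide can also have a larger bias than no guide at all.

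This leaves a basic question open. For which classes $\mathcal G$ can one obtain the bias of the best guide at no cost in variance, whatever the true regression function? We call such a class *free*. Under the conditions of Section 3, and for bandwidths of order $n^{-1/(2\beta+d)}$, we show that $\mathcal G$ is free in the integrated sense exactly when its $L^2$ metric entropy satisfies

$$H(u)=o(u^{-d/\beta})\qquad\text{as }u\to0.\tag{2}$$

No convexity, parametrization or identifiability is required, and neither the guides nor $m$ need be smooth. There is no intermediate case: when (2) fails, the best guide's bias cannot be bought by any bounded inflation of the variance. For smooth guides we also solve the corresponding problem at a fixed point. There, a one-parameter family can fail to be free.

The closest general results answer different questions. Aggregation methods attain the risk of the best candidate (Audibert, 2007; Dai *et al.*, 2012), and Zhou (2026) gives minimax risk bounds for correcting a given black-box predictor. Such risk bounds do not show that the variance is unchanged. Kur *et al.* (2023) bound the variance of least squares over convex classes. Eaton *et al.* (2026) treat some nonconvex classes, with bounds in terms of the improvement obtained by enlarging the class. Lower bounds for the bias-variance trade-off are given by Low (1995) and Derumigny & Schmidt-Hieber (2023).

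Our construction combines two known ideas. One is the star estimator of Audibert (2007), whose geometry was developed by Liang *et al.* (2015). The other is variance reduction by subsampling (Hoeffding, 1963; Bühlmann & Yu, 2002). We link them by using the improvement of a star-type fit over the best single guide to choose the subsample size. The resulting weights are stable for all Lipschitz functionals of the guide at once.

Section 2 describes the model and the estimator, and Section 3 states the results. Examples follow in Section 4 and conclusions in Section 5. The Appendix contains the proofs.

## 2 Model and estimation procedure

### 2.1 Definitions and notations

We observe $n$ independent copies of $(X,T,\delta)$, where $X\in[0,1]^d$, $T=\min(Y,C)$ and $\delta=\mathbf 1(Y\le C)$. The lifetime $Y$ and the censoring time $C$ are independent given $X$. The target is $m(x)=E\{\phi(Y)\mid X=x\}$, where the known function $\phi$ takes values in $[0,1]$ and vanishes outside $[0,\tau]$.

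Write $P(C>t\mid X=x)=e^{-\Lambda(t|x)}$. The synthetic response of Koul *et al.* (1981) is

$$Y^*=\delta\,\phi(T)\,e^{\Lambda(T|X)},$$

and it has conditional mean $m(X)$. We estimate $\Lambda$ by local polynomial hazard regression, in the spirit of Li & Doss (1995). The estimator will also be needed on subsamples.

For an integer $k\ge1$, let $J$ contain each index with probability $1/k$, independently of everything else. Cut $[0,1]^d$ into cubes of side $b=1/\lceil(n/k)^{1/(2\gamma+d)}\rceil$, where $\gamma$ is the smoothness in (A.3) below. On a cube $Q$, let $q(x)$ list the monomials of degree less than $\gamma$, in coordinates that map $Q$ onto the unit cube. For $x\in Q$ and $t\le\tau$ put

$$\hat\Lambda_J(t|x)=q(x)^\top\sum_i\int_0^t\Gamma(v)^{+}q(X_i)\,dN_i(v),\qquad \Gamma(v)=\sum_i\mathbf 1(T_i\ge v)\,q(X_i)q(X_i)^\top.\tag{3}$$

The sums run over $i\in J$ with $X_i\in Q$, $N_i(v)=\mathbf 1(T_i\le v,\delta_i=0)$, and $\Gamma^+$ is the pseudo-inverse. We truncate (3) to $[0,\log L]$, with $L$ as in Assumption 1. Substitution in $Y_i^*$ gives $\hat Y^*_{i,J}$. For $k=1$ we write $\hat Y_i^*$.

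In (1), the $W_i(x)$ are local linear weights with kernel $K$ and bandwidth $h$. They are set to zero if they are undefined or their absolute sum exceeds $n$. The unguided estimator is $\hat m_0$, and its standard deviation is at most of order

$$s=s_n=(nh^d)^{-1/2}.$$

Let $\|\cdot\|$ be the norm of $L^2(P_X)$ and let $\mathbf X$ be the design. The integrated bias and variance of an estimator $\tilde m$ are defined by

$$B(\tilde m)^2=E\|E(\tilde m\mid\mathbf X)-m\|^2,\qquad V(\tilde m)=E\|\tilde m-E(\tilde m\mid\mathbf X)\|^2.$$

A class of guides is a nonempty set $\mathcal G$ of measurable functions from $[0,1]^d$ to $[0,1]$. Its entropy $H(u)$ is the logarithm of the least number of balls of radius $u$ in Lebesgue $L^2$, centred in $\mathcal G$, that cover it.

### 2.2 Guided regression with a stabilized guide

Fix guides $g_1,\dots,g_M$ with $M\ge2$, and set aside the indices $I=\{1,\dots,n_1\}$, where $1\le n_1\le n/2$. Let $W_i'(x)$ be the local linear weights computed without $I$, with $W_i'=0$ for $i\in I$. Define

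$$Du(x)=u(x)-\sum_iW_i'(x)u(X_i),\qquad \|u\|_I^2=n_1^{-1}\sum_{i\in I}u(X_i)^2.$$

Thus $-D(m-g)$ is the smoothing bias with guide $g$. Evaluated at design points, $D$ is a matrix from $\mathbb R^n$ to $\mathbb R^I$. We construct probability weights $\hat\pi$ and use

$$\hat m(x)=\hat g(x)+\sum_iW_i'(x)\{\hat Y_i^*-\hat g(X_i)\},\qquad \hat g=\sum_j\hat\pi_jg_j.\tag{4}$$

The construction has three steps and two tuning constants, $\rho>0$ and $a\ge1$.

*Step 1: a two-guide fit.* Put $\theta_j=Dg_j\in\mathbb R^I$. For $y\in\mathbb R^I$, minimize

$$\Psi_y(j,j',t)=\tfrac12\|y-\theta_j\|_I^2+\tfrac12\|y-(1-t)\theta_j-t\theta_{j'}\|_I^2$$

over $j,j'$ and $t\in[0,1]$, breaking ties lexicographically. Let $\pi(y)$ put mass $1-t/2$ on $j$ and $t/2$ on $j'$. Define the gain $r(y)\ge0$ by

$$r(y)^2=\min_j\|y-\theta_j\|_I^2-\min\Psi_y.$$

*Step 2: subsampling.* For $l\in\{1,2,4,\dots\}$, take $k=l^2$ and draw $J$ as above. Let $U_J$ have coordinates $k\mathbf 1(i\in J)\hat Y^*_{i,J}$. Let $\bar\pi_l$ be the expectation of $\pi(DU_J)$ over $J$, with the data held fixed.

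*Step 3: the amount of subsampling.* Let $w_l$ be the piecewise linear function on $[1,\infty)$ that equals one at $l$ and zero at the other powers of two. Set

$$\hat\zeta=a+r(D\hat Y^*)/\rho,\qquad \hat\pi=\sum_lw_l(\hat\zeta)\bar\pi_l.$$

The reason for Step 3 is as follows. When several guides are nearly tied, the fit in Step 1 can jump by about $r$. Subsampling divides this fluctuation by $l$, but adds a multiple of $l^2$ to the squared bias. The tie itself provides a gain of $r^2$, which pays for that loss.

## 3 Asymptotic results

We first treat a finite list of guides, then an arbitrary class, and finally a fixed point. Throughout, $L>4$ is fixed. For a positive integer $j$, the Hölder space $C^j$ consists of functions with Lipschitz derivatives of order $j-1$.

**Assumption 1.**

(A.1) $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$.

(A.2) $P(T>\tau\mid X=x)\ge1/L$ for all $x$.

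(A.3) For $t\le\tau$, $\Lambda(t|x)=\int_0^t\lambda(v|x)\,dv$, and each $\lambda(v|\cdot)$ has $C^\gamma$ norm at most $L$.

(A.4) $K$ is a symmetric Lipschitz probability density with compact support and $K(0)>0$. The bandwidth satisfies $h\asymp n^{-1/(2\beta+d)}$, where $0<\beta<\gamma$.

Let $\mathcal P$ be the set of laws satisfying (A.1)–(A.3). It places no smoothness restriction on the law of $Y$ given $X$. The number $\beta$ only indexes the bandwidth, and $s\asymp h^\beta$. The usual choice is $\beta=2$. In bounds, $c$ and $C$ denote positive constants that may depend on the fixed quantities in the assumptions.

### 3.1 The estimator with a finite list of guides

Cut $[0,1]^d$ into congruent cells with side of order $n^{-1/(\beta+d)}$ and volume $\omega$. Call the design *regular* if every cell contains at least $n\omega/(4L)$ of the $X_i$ with $i\notin I$, and at most $2Ln\omega$ of all the $X_i$. By Chernoff's inequality, the probability of an irregular design vanishes faster than any power of $n$. Put

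$$\rho_0^2=\frac{\log M+n^{d/(2\gamma+d)}}{n_1},\qquad R=\min_j\|D(m-g_j)\|_I.$$

**Theorem 1.** *Suppose that Assumption 1 holds. There are constants $C_0$ and $C$ such that the following is true for all large $n$, all regular designs, $a\ge1$ and $\rho\ge C_0\rho_0$.*

*There are probability weights $\pi^\circ$, nonrandom given the design, for which $g^\circ=\sum_j\pi_j^\circ g_j$ satisfies*

$$\|D(m-g^\circ)\|_I^2\le R^2+a^2\rho^2,\qquad \sum_j\pi_j^\circ\|D(m-g_j)\|_I\le C(R+a\rho).\tag{5}$$

*Moreover, let $F_1,\dots,F_M$ be any elements of a Hilbert space, nonrandom given the design, such that*

$$|F_j-F_{j'}|\le\kappa\{\|D(g_j-g_{j'})\|_I+a\rho\}\quad\text{for all }j,j'.$$

*Then*

$$E\Big(\Big|\sum_j(\hat\pi_j-\pi_j^\circ)F_j\Big|^2\,\Big|\,\mathbf X\Big)\le C\kappa^2\rho^2.\tag{6}$$

The function $g^\circ$ replaces the least false guide of the parametric theory. The bound (6) does not involve the misspecification $R$, and it includes the randomness of the estimated censoring law. The procedure does not use the $F_j$, which may be functions, point values or parameter vectors.

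### 3.2 The estimator with an arbitrary class of guides

We call $\mathcal G$ *free* if some sequence of estimators $\tilde m$ satisfies, uniformly over $\mathcal P$,

$$B(\tilde m)\le\inf_{g\in\mathcal G}B(\hat m_g)+o(s),\tag{7}$$

$$V(\tilde m)\le V(\hat m_0)+o(s^2).\tag{8}$$

Here $V(\hat m_0)=O(s^2)$. For the necessity statements, the guides must be possible regression functions.

**Assumption 2.**

(B.1) $\phi(y_0)=1$ for some $y_0\in[0,\tau]$.

(B.2) Every guide takes values in $[2/L,1-2/L]$.

Our main result is the following dichotomy.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) If (2) holds, then $\mathcal G$ is free. More precisely, the estimator (4), with the net and tuning constants in (15) below, satisfies (7) and*

$$V(\hat m-\hat m_0)=o(s^2)\quad\text{uniformly over }\mathcal P.$$

*(ii) If (2) fails and Assumption 2 holds, then every sequence of estimators that satisfies (7) uniformly over $\mathcal P$ has*

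$$\limsup_{n\to\infty}\ \sup_{\mathcal P}V(\tilde m)/s^2=\infty.$$

Part (ii) covers all estimators, whether or not they have the form (1). In part (i), a constant function can be added to $\mathcal G$ without affecting (2). Guiding then never increases the integrated bias to first order.

For smooth guides, the same estimator behaves at every point as though its guide had been fixed in advance. Let $\hat m^\circ$ be (4) with $g^\circ$ in place of $\hat g$, taking $g^\circ=g_1$ on irregular designs.

**Theorem 3.** *In the setting of Theorem 2(i), suppose that $\beta\le2$ and that $\mathcal G$ is bounded in $C^\beta$. Then, uniformly over $\mathcal P$,*

$$\sup_xE|\hat m(x)-\hat m^\circ(x)|^2=o(s^2),\qquad \sup_x|\hat m(x)-\hat m^\circ(x)|=o_p(s\sqrt{\log n}).$$

*If $\operatorname{Var}(Y^*\mid X)$ is bounded away from zero, then for every $x\in[0,1]^d$,*

$$\frac{\hat m(x)-m(x)+D(m-g^\circ)(x)}{\{\sum_iW_i(x)^2\operatorname{Var}(Y_i^*\mid X_i)\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

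The denominator is the conditional standard deviation of the unguided estimator with known censoring law.

**Remark 1.** The guide need only be good locally. Given a finite partition of $[0,1]^d$, apply the procedure on each part $A$ with $\mathbf 1_AD$ in place of $D$. The proof of Theorem 2(i) is unchanged, and (7) then holds on each part with its own best guide.

**Remark 2.** In the positive results the class may grow with $n$. The proof of Theorem 2(i) uses only a net of radius $o(s)$ with $\log M=o(h^{-d})$.

### 3.3 Guides that are free at a point

Theorem 2 controls the bias on average. We now ask for bias reduction at one interior point $x$. Take $\beta=2$, fix a design density $f$ that is continuous at $x$, and let $\mathcal P_f$ consist of the laws in $\mathcal P$ with that density.

For $t\ge0$, let $[u]_t$ be the least $c\in[0,\infty]$ such that, for some affine $p$,

$$|u(z)-p(z)|\le c\,(|z-x|^2+t^2)\quad\text{for all }z.$$

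Thus $[u]_t$ measures the curvature of $u$ that is visible at distances $t$ and more from $x$. The case $t=0$ gives the approximately linear classes of Sacks & Ylvisaker (1978). The smoothing bias of $\hat m_g(x)$ is $O(h^2[m-g]_0)$.

We call $\mathcal G$ *free at $x$* if there are a constant $C$ and estimators $\tilde m(x)$ such that, uniformly over $\mathcal P_f$,

$$|E\tilde m(x)-m(x)|\le Ch^2\inf_{g\in\mathcal G}[m-g]_0+o(s),\qquad \operatorname{Var}\{\tilde m(x)-\hat m_0(x)\}=o(s^2).\tag{9}$$

Write $\mathcal D_hu=u(x)-\int K(v)u(x+hv)\,dv$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $\beta=2$, that $x$ and $f$ are as above, and that $\mathcal G$ is bounded in $C^2$. Then $\mathcal G$ is free at $x$ if and only if there is a constant $C_1$ such that, for every $A\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{g,g'\in\mathcal G}\big\{h^{-2}|\mathcal D_h(g-g')|-C_1[g-g']_{Ah}\big\}\le0.\tag{10}$$

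*Assumption 2 is used only for necessity.*

Condition (10) says that two guides which agree at scales much larger than $h$ cannot have different smoothing biases at scale $h$.

## 4 Examples

We take $\beta=2$ throughout. Negative statements refer to classes satisfying Assumption 2. We use the fact that a $C^\alpha$ ball of radius $r$ has entropy of order $(r/u)^{d/\alpha}$ (Kolmogorov & Tikhomirov, 1961).

### 4.1 Parametric guides

Let $g_\theta(z)$ be twice continuously differentiable in $(\theta,z)$, with $\theta$ in a compact set. Then $H(u)=O(\log(1/u))$, so (2) holds. The second derivatives are equicontinuous. Hence, uniformly over differences $u$ of two guides,

$$h^{-2}|\mathcal D_hu|\le C|\nabla^2u(x)|+o(1),\qquad [u]_{Ah}\ge c|\nabla^2u(x)|-o(1),$$

with $c$ independent of $A$. So (10) holds too. The unique minimizer and nonsingular Hessian assumed by Talamakrouni *et al.* (2015) are therefore not needed for the family to be free.

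Uniqueness does matter if the guide is fitted by least squares. Take $d=1$, a uniform design, no censoring, Bernoulli responses with $m=1/2$, and the two guides $1/2\pm c\cos(2\pi z)$. Least squares chooses each sign with conditional probability tending to $1/2$. The two guided estimators differ by order $h^2\asymp s$, so the estimated correction has variance of order $s^2$.

### 4.2 Nonparametric guides

A $C^\alpha$ ball is free exactly when $\alpha>2$. Additive and single-index models with components in a $C^2$ ball have entropy $O(u^{-1/2})$, so they are free when $d\ge2$. The convex functions with values in $[2/L,1-2/L]$ contain a translate of a small $C^2$ ball, so they are not free in any dimension.

### 4.3 A spline with an unknown knot

Let $d=1$ and $g_\theta(z)=1/2+c(z-\theta)_+^2$, with $\theta\in[0,1]$ and $c$ small. This family satisfies (2). For $u=g_{x-h}-g_{x+h}$, however, $|\mathcal D_hu|\asymp h^2$ while $[u]_{Ah}=O(1/A)$. The family is therefore free in the integrated sense and free at no interior point.

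## 5 Conclusion

Under Assumptions 1 and 2, metric entropy alone decides whether a class of guides can deliver its best integrated bias at unchanged variance. Either the cost is negligible, or no constant factor covers it. At a fixed point, for guides bounded in $C^2$, the deciding property is the comparison (10) between scales.

The results have limits. The bandwidth is nonrandom, and the constant in (9) has not been optimized. We do not claim that the smoothness required of the censoring hazard is minimal. The procedure searches a net and averages over subsamples, and its numerical performance has not been studied.

## Appendix: Proofs

We write $\lesssim$ for inequality up to a constant, and take $n$ large.

The cells that define a regular design are much smaller than $h$ and than the cubes in (3). On a regular design, Riemann sums therefore show that the normalized local moment matrices have eigenvalues bounded away from zero and infinity. In particular, both sets of local linear weights reproduce affine functions, and

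$$|W_i(x)|+|W_i'(x)|\lesssim s^2\,\mathbf 1(|X_i-x|\le Ch),\qquad \#\{i:|X_i-x|\le Ch\}\lesssim s^{-2}.\tag{11}$$

Thus the matrix $D$ has bounded absolute row and column sums. By the Cauchy–Schwarz inequality, (11) also gives $\|\sum_iW_i'u_i\|^2\lesssim n^{-1}\sum_iu_i^2$.

All the estimators that we construct are bounded by $O(n)$. Irregular designs therefore contribute less than any power of $n$ to their moments, and we omit these contributions.

**Lemma 1.** *If the pairs $(X_i,Z_i)$ are i.i.d. and $|Z_i|\lesssim1$, then*

$$\sup_xE\Big|\sum_i\{W_i(x)-W_i'(x)\}Z_i\Big|^2\lesssim s^2n_1/n.$$

*Proof.* A local linear fit is the first coordinate of $A^{-1}v$, where the entries of $A$ and $v$ are averages of i.i.d. terms with second moments $O(h^{-d})$. The difference between such an average over all $n$ indices and over the indices outside $I$ has mean zero and variance $O(h^{-d}n_1/n^2)$. On a regular design, $A^{-1}$ and $v$ are bounded for both samples. The claim follows. □

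From here to the end of the proof of Theorem 1, expectations are conditional on a regular design. Put $e_{i,J}=\hat Y^*_{i,J}-Y_i^*$ and $e_i=\hat Y_i^*-Y_i^*$.

**Lemma 2.** *For every $k\ge1$,*

$$E\Big(\frac kn\sum_{i\in J}e_{i,J}^2\Big)^2\lesssim k^2n^{-4\gamma/(2\gamma+d)}.$$

*Also, $\max_iEe_i^2\lesssim n^{-2\gamma/(2\gamma+d)}=o(s^2)$.*

*Proof.* For $k>n$, use $|e_{i,J}|\le L$ and $E(k|J|/n)^2\le1+k/n$. Now let $k\le n$, and put

$$\nu=nb^d/k\asymp b^{-2\gamma}\asymp(n/k)^{2\gamma/(2\gamma+d)}.$$

Fix a cube $Q$, and let $N$ be the number of its design points with index in $J$. All moments of $N/\nu$ are bounded. By (A.2) and regularity, the least eigenvalue of $E\Gamma(\tau)$ is at least $2c\nu$. Bernstein's inequality, applied to each entry, shows that the least eigenvalue of $\Gamma(\tau)$ is at least $c\nu$ outside an event of probability $O(e^{-c'\nu})$.

The matrix $\Gamma(v)$ decreases in $v$. Outside that event we may therefore insert in (3) the predictable indicator that the least eigenvalue of $\Gamma(v)$ is at least $c\nu$. Split each $N_i$ into its compensator $\int\mathbf 1(T_i\ge v)\lambda(v|X_i)\,dv$ and a martingale.

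The martingale part of (3) is $q(x)^\top\mathcal M(t)$. Given $J$, the vector martingale $\mathcal M$ has quadratic variation $O(N/\nu^2)$. The Burkholder–Davis–Gundy inequality gives $E(\sup_t|\mathcal M(t)|^4\mid J)\lesssim N^2/\nu^4$.

On $Q$, the function $\lambda(v|\cdot)$ is within $O(b^\gamma)$ of a polynomial that the least squares fit reproduces. Outside the exceptional event, the compensator part is thus $\Lambda(t|x)+O\{b^\gamma(1+N/\nu)\}$.

Let $\varepsilon_Q$ be the largest error of the truncated estimator over $t\le\tau$ and $x\in Q$. It never exceeds $\log L$, so the preceding bounds yield

$$E\{(1+N/\nu)^2\varepsilon_Q^4\}\lesssim\nu^{-2}.$$

Now $|e_{i,J}|\le L\varepsilon_Q$ for $X_i\in Q$. Hence $(k/n)\sum_Je_{i,J}^2$ is at most $L^2$ times the average over cubes of $(N/\nu)\varepsilon_Q^2$. Jensen's inequality proves the first claim. The second follows from the last display with $k=1$. □

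**Lemma 3.** *There is a random variable $\eta_J\ge0$ with $E\eta_J^4\lesssim k^2\rho_0^4$ such that, for all $j,j'$,*

$$|\langle DU_J-Dm,\theta_j-\theta_{j'}\rangle_I|\le\eta_J(\|\theta_j-\theta_{j'}\|_I+\eta_J).$$

*Proof.* Put $u=D^\top(\theta_j-\theta_{j'})\in\mathbb R^n$ and $\sigma=\|\theta_j-\theta_{j'}\|_I$. Then $\max_i|u_i|\lesssim1$ and $n_1^{-1}\sum_iu_i^2\lesssim\sigma^2$. Consider the sums

$$n_1^{-1}\sum_i\{k\mathbf 1(i\in J)Y_i^*-m(X_i)\}u_i,\qquad n_1^{-1}\sum_i\{k\mathbf 1(i\in J)-1\}u_i^2.$$

Each has independent centred terms of size $O(k/n_1)$ and total variance $O(k\sigma^2/n_1)$. By Bernstein's inequality and a union bound, both are bounded in absolute value by $\Delta(\sigma+\Delta)$ for all pairs, where

$$P\{\Delta^2>Ck(\log M+t)/n_1\}\le e^{-t},\qquad t\ge0.$$

The inner product in the lemma is the first sum plus $(k/n_1)\sum_Je_{i,J}u_i$. Put $\bar e^2=(k/n_1)\sum_Je_{i,J}^2$. By the Cauchy–Schwarz inequality and the bound on the second sum, the added term is $O\{\bar e(\sigma+\Delta)\}$. Take $\eta_J=C(\Delta+\bar e)$ and apply Lemma 2. □

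The next lemma is deterministic. Put $\mu=Dm\in\mathbb R^I$ and $r=r(\mu)$, and let $j_0$ attain $R$. Note that $r\le R$.

**Lemma 4.** *Suppose that $|\langle y-\mu,\theta_j-\theta_{j_0}\rangle_I|\le\eta(\|\theta_j-\theta_{j_0}\|_I+\eta)$ for all $j$. Then, with absolute constants,*

$$\sum_j\pi_j(y)\|\theta_j-\theta_{j_0}\|_I\lesssim r+\eta,\qquad |r(y)-r|\lesssim\eta,$$

$$\Big\|\mu-\sum_j\pi_j(y)\theta_j\Big\|_I^2\le R^2-r^2/2+C\eta^2.$$

*Proof.* Drop the subscript $I$, and translate all vectors so that $\theta_{j_0}=0$. For a triple $(j,j',t)$ put

$$\theta'=(1-t)\theta_j+t\theta_{j'},\qquad \bar\theta=\tfrac12(\theta_j+\theta'),\qquad v^2=\tfrac12(\|\theta_j\|^2+\|\theta'\|^2).$$

Then $\Psi_y-\|y\|^2=v^2-2\langle y,\bar\theta\rangle$. Since $t\|\theta_{j'}\|\le\|\theta'\|+\|\theta_j\|$,

$$(1-t/2)\|\theta_j\|+(t/2)\|\theta_{j'}\|\le\tfrac12(3\|\theta_j\|+\|\theta'\|)\le\sqrt5\,v.\tag{12}$$

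Because $0$ is nearest to $\mu$, we have $\langle\mu,\theta_j\rangle\le\|\theta_j\|^2/2$. If this inner product is positive, the triple $(j_0,j,t)$ with $t=\langle\mu,\theta_j\rangle/\|\theta_j\|^2$ shows that $r^2\ge\langle\mu,\theta_j\rangle^2/(2\|\theta_j\|^2)$. Hence $\langle\mu,\theta_j\rangle\le\sqrt2\,r\|\theta_j\|$ for all $j$. With (12), every triple therefore satisfies

$$\Psi_\mu-\|\mu\|^2\ge v^2-8rv,\qquad \big|(\Psi_y-\|y\|^2)-(\Psi_\mu-\|\mu\|^2)\big|\le2\eta(3v+\eta).\tag{13}$$

Consider a minimizer of $\Psi_y$ or $\Psi_\mu$, either over all triples or over those with $t=0$. Its centred criterion is at most zero, the value at $(j_0,j_0,0)$. So (13) gives $v\lesssim r+\eta$ for each of these four minimizers. The first claim now follows from (12).

By (13), corresponding centred minima for $y$ and $\mu$ differ by $O\{\eta(r+\eta)\}$. Thus $|r(y)^2-r^2|\lesssim\eta(r+\eta)$, which implies the second claim. Finally, at the minimizer of $\Psi_y$,

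$$\|\mu-\bar\theta\|^2\le\Psi_\mu\le R^2-r^2+C\eta(r+\eta)\le R^2-r^2/2+C'\eta^2.\qquad\square$$

The following is a form of Hoeffding's (1963) averaging argument.

**Lemma 5.** *Let $\Phi_J$ be a Hilbert-valued function of $J$ and of the observations with index in $J$. Let $\bar\Phi$ be its average over $J$. Then*

$$E|\bar\Phi-E\bar\Phi|^4\lesssim k^{-2}E|\Phi_J|^4.$$

*If $\Phi_J$ is real and bounded by $A$ in absolute value, then $Ee^{t(\bar\Phi-E\bar\Phi)}\le e^{t^2A^2/(2k)}$ for all real $t$.*

*Proof.* Give the indices independent uniform labels in $\{1,\dots,k\}$, and let $J_1,\dots,J_k$ be the resulting groups. Each has the law of $J$. So $\bar\Phi-E\bar\Phi$ is the average over labellings of $k^{-1}\sum_qZ_q$, where

$$Z_q=\Phi_{J_q}-E(\Phi_{J_q}\mid\text{labels}).$$

Given the labels, the $Z_q$ are independent and centred. Expanding the fourth power gives $E|\sum_qZ_q|^4\le3k\sum_qE|Z_q|^4$. Jensen's inequality proves the first claim. For the second, combine Jensen's inequality with Hoeffding's lemma. □

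**Proof of Theorem 1.** Put

$$\zeta=a+r/\rho,\qquad \pi^\circ=\sum_lw_l(\zeta)E\bar\pi_l.$$

Only levels with $\zeta/2<l<2\zeta$ occur in this sum. By convexity and Lemmas 3 and 4,

$$\|D(m-g^\circ)\|_I^2\le R^2-r^2/2+C\zeta^2\rho_0^2\le R^2-r^2/2+2CC_0^{-2}(a^2\rho^2+r^2).$$

This proves the first part of (5) when $C_0$ is large. The same lemmas bound the sum in the second part by $R+C(r+\zeta\rho)$, which is $O(R+a\rho)$.

For (6), we may assume $\kappa>0$. At level $l$ take

$$\Phi_J=\sum_j\pi_j(DU_J)(F_j-F_{j_0}),$$

and call its average $\bar\Phi_l$. Lemmas 3 and 4 give $(E|\Phi_J|^4)^{1/4}\lesssim\kappa\rho(\zeta+l)$. Hence, by Lemma 5,

$$|E\bar\Phi_l|\lesssim\kappa\rho(\zeta+l),\qquad (E|\bar\Phi_l-E\bar\Phi_l|^4)^{1/4}\lesssim\kappa\rho(\zeta+l)/l.\tag{14}$$

Since $\sum_l1/l=2$, the variable $\Xi=\sup_l|\bar\Phi_l|/\{\kappa\rho(\zeta+l)\}$ has a bounded fourth moment. So does $\hat\zeta-\zeta$, by Lemmas 3 and 4 with $k=1$.

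Integrating the derivatives of the $w_l$ gives $\sum_ll\,|w_l(\hat\zeta)-w_l(\zeta)|\le3|\hat\zeta-\zeta|$. We also have

$$\sum_l|w_l(\hat\zeta)-w_l(\zeta)|\le8|\hat\zeta-\zeta|/\zeta.$$

For $\hat\zeta\ge\zeta/2$ this follows from $\sum_l|w_l'(t)|\le4/t$. Otherwise it holds because the left side is at most 2. Now write

$$\sum_j(\hat\pi_j-\pi_j^\circ)F_j=\sum_l\{w_l(\hat\zeta)-w_l(\zeta)\}\bar\Phi_l+\sum_lw_l(\zeta)(\bar\Phi_l-E\bar\Phi_l).$$

The first sum has norm at most $11\kappa\rho\,\Xi|\hat\zeta-\zeta|$, so its second moment is $O(\kappa^2\rho^2)$. The second sum obeys the same bound by (14), since it involves only $l>\zeta/2$. □

**Proof of Theorem 2(i).** We have $s^{-d/\beta}\asymp h^{-d}$. By (2), there is therefore a sequence $u_n=o(s)$ with $H(u_n)=o(h^{-d})$. Let $g_1,\dots,g_M$ be a smallest $u_n$-net, with its element repeated if there is only one. Since $\gamma>\beta$, the quantity $\iota=h^d(\log M+n^{d/(2\gamma+d)})$ tends to zero. Choose

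$$n_1=\lceil\iota^{1/2}n\rceil,\qquad \rho=\iota^{1/8}s,\qquad a=\iota^{-1/16}.\tag{15}$$

Then $n_1=o(n)$, $\rho/\rho_0\to\infty$, $a\to\infty$ and $a\rho=o(s)$. Theorem 1 applies.

We first pass from $\|\cdot\|_I$ to $\|\cdot\|$. Condition on the $X_i$ with $i\notin I$, on the event that $\sup_x\sum_i|W_i'(x)|\le C$. This event contains the regular designs. The functions $D(m-g_j)$ and $D(g_j-g_{j'})$ are then fixed and bounded, while the $X_i$ with $i\in I$ are independent draws from $P_X$. By Bernstein's inequality, all pairs $u,u'$ of these functions satisfy

$$|\langle u,u'\rangle_I-\langle u,u'\rangle|\le\Delta(\|u\|+\Delta),\qquad E\Delta^2\lesssim\log M/n_1=o(s^2).\tag{16}$$

In particular, $\big|\|u\|_I-\|u\|\big|\le2\Delta$.

Apply (6) with $F_j=Dg_j\in L^2(P_X)$ and $\kappa=1+2\Delta/\rho$, and average over the design. This gives

$$E\|D(\hat g-g^\circ)\|^2\lesssim\rho^2+E\Delta^2=o(s^2).\tag{17}$$

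Since $\hat m-\hat m_0=D\hat g+\sum_i(W_i'-W_i)\hat Y_i^*$, Lemmas 1 and 2 and (17) show that $V(\hat m-\hat m_0)=o(s^2)$. By (11) and Lemma 2, $V(\hat m_0)=O(s^2)$. So (8) holds.

For the bias, average (16) over $u=D(m-g_j)$ and $u'=D(m-g_{j'})$ with weights $\pi_j^\circ\pi_{j'}^\circ$. By (5),

$$\|D(m-g^\circ)\|^2\le R^2+a^2\rho^2+C\Delta(R+a\rho+\Delta).$$

Consequently,

$$\|D(m-g^\circ)\|\le\min_j\|D(m-g_j)\|+C(a\rho+\Delta).$$

For any $g\in\mathcal G$, its nearest net point satisfies $E\|D(g-g_j)\|^2\lesssim u_n^2$. Hence, uniformly in $g$,

$$\{E\|D(m-g^\circ)\|^2\}^{1/2}\le\{E\|D(m-g)\|^2\}^{1/2}+o(s).$$

By (17) and Lemma 2, the left side is $B(\hat m)+o(s)$. By Lemmas 1 and 2, the right side is $B(\hat m_g)+o(s)$. This proves (7). □

**Proof of Theorem 2(ii).** Let $P_g$ be the law with a uniform design and no censoring, under which $Y=y_0$ with probability $g(X)$ and $Y=\tau+1$ otherwise. For $g\in\mathcal G$ this law lies in $\mathcal P$, has $m=g$, and gives $B(\hat m_g)=0$. The Kullback–Leibler divergence between $P_g$ and $P_{g'}$ is $O(\|g-g'\|^2)$.

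Suppose that $B(\tilde m)=o(s_n)$ and $V(\tilde m)=O(s_n^2)$ uniformly over these laws. We show that (2) follows.

Fix an integer $k$, and average $\tilde m$ over $k$ independent samples of size $n$. The unconditional bias of $\tilde m$ is at most $B$, and its unconditional variance is at most $V+B^2$. The average therefore has risk at most

$$B^2+(V+B^2)/k\le Cs_n^2/k\quad\text{for }n\ge n_0(k),$$

where $C$ does not depend on $k$.

We now use the local entropy form of Fano's argument; see Yang & Barron (1999). Let $N(u)$ be the largest size of a subset of $\mathcal G$ whose pairwise distances lie in $(u/2,2u]$. Take $n\ge n_0(k)$ with $Cs_n^2/k\le u^2/32$. By Markov's inequality, the member of such a set nearest to the average is the true one with probability at least $1/2$. Fano's inequality gives

$$\log N(u)\lesssim1+knu^2.$$

Thus $N(u)$ is finite for every $u$. For small $u$ we can take $n\asymp(ku^2)^{-(2\beta+d)/(2\beta)}$, which yields

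$$\limsup_{u\to0}u^{d/\beta}\log N(u)\lesssim k^{-d/(2\beta)}.$$

As $k$ is arbitrary, $\log N(u)=o(u^{-d/\beta})$. Finally, $H(1)=0$, and taking a maximal separated set in each covering ball gives $H(u/2)\le H(u)+\log N(u)$. Summation over dyadic radii proves (2). □

**Proof of Theorem 3.** We have $\hat m-\hat m^\circ=D(\hat g-g^\circ)$. Since $D$ annihilates affine functions, (11) gives $|Dg_j(x)|\lesssim h^\beta\asymp s$. Apply (6) with $F_j=Dg_j(x)$ and $\kappa=Cs/(a\rho)$. The resulting bound is $O(s^2/a^2)$, which proves the first claim.

For the supremum, use the last decomposition in the proof of Theorem 1. Its first sum is $O(s|\hat\zeta-\zeta|/a)$, uniformly in $x$. By Lemma 5, its second sum is sub-Gaussian with parameter $O(s/a)$ at each $x$. The functions $Dg_j$ are Hölder continuous with constants polynomial in $n$. A union bound over a grid of polynomial size therefore gives $O_p(s\sqrt{\log n}/a)$.

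By the first claim and Lemmas 1 and 2, the numerator in the limit statement equals

$$\sum_iW_i(x)\{Y_i^*-m(X_i)\}+o_p(s).$$

The weights sum to one and $O(s^{-2})$ of them are nonzero, so the denominator is at least $cs$. Given the design, the summands are independent, centred and $O(s^2)$. Lindeberg's theorem applies. □

**Proof of Theorem 4.** Subtract from a guide its tangent plane at $x$. The remainder, evaluated at $x+hv$ and divided by $h^2$, is bounded and Lipschitz on the support of $K$, uniformly over $\mathcal G$. The law of large numbers for the local moments, the continuity of $f$ at $x$ and the symmetry of $K$ give

$$E\sum_iW_i(x)g(X_i)=g(x)-\mathcal D_hg+o(h^2),$$

uniformly over $\mathcal G$. With (11) and Lemma 2, it follows that

$$E\hat m_0(x)-m(x)=-\mathcal D_hg+O(h^2[m-g]_0)+o(s).$$

Put $Z=\tilde m(x)-\hat m_0(x)$. Up to the value of $C$, (9) is therefore equivalent to

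$$\operatorname{Var}Z=o(s^2),\qquad |EZ-\mathcal D_hg|\le Ch^2[m-g]_0+o(s),\tag{18}$$

uniformly over $\mathcal P_f$ and $g\in\mathcal G$.

*Necessity.* Fix $A$. For two guides put $u=g-g'$ and $\alpha=[u]_{Ah}\lesssim1$, and let $p$ be an affine function attaining $\alpha$. Define

$$m(z)=g'(z)+\{u(z)-p(z)\}\mathbf 1(|z-x|\le Ah).$$

Then $[m-g]_0\le2\alpha$ and $n\|m-g'\|^2\lesssim A^{4+d}$.

Consider the laws $P_m$ and $P_{g'}$ from the proof of Theorem 2(ii), now with design density $f$. Both lie in $\mathcal P_f$ for large $n$. The $\chi^2$ divergence between their $n$-fold products is bounded by a constant depending on $A$. By the Cauchy–Schwarz inequality and the variance bound in (18), the two expectations of $Z$ differ by $o(s)$.

Apply the bias bound in (18) with $g$ under $P_m$, and with $g'$ under $P_{g'}$. This gives

$$|\mathcal D_h(g-g')|\le2Ch^2[g-g']_{Ah}+o(s),$$

uniformly over pairs of guides. Since $s\asymp h^2$, this is (10).

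*Sufficiency.* Fix an integer $k$, a small $\varepsilon>0$ and $A\ge1$, and put $t=Ah$. Subdivide $[0,1]^d$ dyadically, stopping at a cube $Q$ as soon as its side is at most $\varepsilon\{t+\operatorname{dist}(x,Q)\}$. Let $R_Q=t+\sup_{z\in Q}|z-x|$. Each side is then of order $\varepsilon R_Q$, and $O(\varepsilon^{-d})$ cubes have $R_Q$ in any one dyadic interval.

Split the sample into $k$ groups of size $\lfloor n/k\rfloor$, and compute the synthetic responses separately in each group. Within a group, let $\operatorname{av}_Q$ denote the average over its design points in $Q$. With probability tending to one, all cubes are occupied. On that event define the seminorm

$$\mathcal E(u)=\min_{p\text{ affine}}\ \max_Q|\operatorname{av}_Q(u-p)|/R_Q^2.$$

Clearly $\mathcal E(u)\le[u]_0$. We claim that every difference $u$ of two guides satisfies

$$[u]_t\lesssim\mathcal E(u)+\varepsilon.\tag{19}$$

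To see this, subtract the tangent plane of $u$ at $x$. Then $|u(z)|\lesssim|z-x|^2$, $|\nabla u(z)|\lesssim|z-x|$ and $\mathcal E(u)\lesssim1$. A minimizing $p$ thus has $|\operatorname{av}_Qp|\lesssim R_Q^2$. Apply this to the cubes containing $x$ and the $d$ points at distance $t$ from $x$ in the positive coordinate directions. For small $\varepsilon$ it gives $|\nabla p|\lesssim t$. Hence $u-p$ oscillates by $O(\varepsilon R_Q^2)$ on $Q$. As $R_Q^2\lesssim|z-x|^2+t^2$ for $z\in Q$, (19) follows.

Let $\tilde g$ minimize $\mathcal E(\hat Y^*-g)$ to within $\varepsilon$ over a countable, uniformly dense subset of $\mathcal G$. Take any fixed guide if some cube is empty. When all cubes are occupied, every $g\in\mathcal G$ satisfies

$$\mathcal E(\tilde g-g)\le2[m-g]_0+2\mathcal E(\hat Y^*-m)+\varepsilon.$$

Bound the maximum over cubes by a sum, and apply Lemma 2 to the group. On the same event, the expectation of $\mathcal E(\hat Y^*-m)$ is at most

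$$C_{k,\varepsilon}\sum_QR_Q^{-2}\{(nR_Q^d)^{-1/2}+o(s)\}\le C'_{k,\varepsilon}A^{-(4+d)/2}+o(1).$$

Let $Z$ be the average of $\mathcal D_h\tilde g$ over the $k$ groups. These terms are independent and $O(h^2)$, so $\operatorname{Var}Z\lesssim s^2/k$. By (10) and (19),

$$h^{-2}|EZ-\mathcal D_hg|\le C[m-g]_0+C\varepsilon+C_{k,\varepsilon}A^{-(4+d)/2}+o(1),$$

where $C$ does not depend on $k$, $\varepsilon$ or $A$. Taking $k$ large, $\varepsilon$ small and then $A$ large makes the variance ratio and the remainder arbitrarily small. A diagonal choice of these constants gives (18). □
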